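\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,dsfont}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\pn}{\mathbb{P}_n}
\newcommand{\one}{\mathds{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Pa}{\operatorname{Pa}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\MEC}{\operatorname{MEC}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Mod}{\mathscr{M}}
\newcommand{\Seff}{S^{\mathrm{eff}}}

\title{A Short Proof of Quadruple Robustness and Efficiency\\
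for Causal Effects with Multiple Mediators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei, Cai, Shi and Song (2024) estimate the direct and indirect effects of one mediator among several when the causal graph is unknown. Their main theorem asserts consistency under any one of four models, and efficiency under rate conditions, with nuisance functions fitted on the full sample in classes of growing complexity. The theorem is false as printed: two weights in the efficient scores are miscalculated, and some hypotheses are missing. We correct the statement, show by counterexamples that none of the corrections can be omitted, and give a short elementary proof of all its conclusions. One algebraic identity yields the efficient scores, the four robustness properties and the bias bound. One symmetrization inequality handles the reuse of the sample. The proof needs no chaining and cites no maximal inequality.
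\end{abstract}

\section{Introduction}

Mediation analysis asks how much of the effect of an exposure travels through a given intermediate variable. When several mediators act on each other, the answer depends on their causal graph, which the data determine only up to Markov equivalence. \citet{WCSS}, henceforth WCSS, define a direct effect $DM_j$ and a graph-averaged indirect effect $\overline{IM}_j$ for the $j$-th mediator, building on \citet{VD} and \citet{CNL}. Their main result, Theorem~7.11, states that the estimators which solve the efficient score equations are quadruply robust, asymptotically normal and efficient.

A proof of such a theorem has two parts. The first is a calculation of the bias of the estimated score. For one mediator this goes back to \citet{TS}. For effects of the form $DM_j$, the efficient score and its robustness are due to \citet{BR}, and \citet{RBK} write the remainder as a sum of seven second-order terms. \citet{XC22,XC23} construct multiply robust estimators of closely related effects. \citet{HCL} obtain a remainder for cluster-randomized trials by taking the conditional mean of each term of the score, which is also our starting point.

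The second part controls the error from using one sample both to fit and to average the score. \citet{RBK} avoid this error by splitting the sample, which changes the estimator. Without splitting, the usual tool for growing classes is a local maximal inequality, proved by chaining; see \citet[Corollary~5.1]{CCK} and, recently, \citet{CC}. To apply it here one must also bound the entropy of scores that contain integrals of products of fitted functions. WCSS use this inequality. Their argument includes eight derivative calculations, four separate consistency cases and a further expansion of the remainder.

\subsection*{Our Contributions}

\begin{itemize}
\item[1.] We write every effect, for every graph, in terms of a single functional. Its bias comes from expanding one product (Lemma~\ref{lem_bias}). The efficient scores, all four consistency cases and the rate conditions are read off from that identity. For $DM_j$ it is a compact form of the known remainder. The gain is that the graph-dependent effects need no further calculation.

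\item[2.] We replace the empirical process theory by two elementary steps. One auxiliary draw of the mediators removes all integrals from the score. Random swaps with a ghost sample then give the required local bound from a single finite net (Lemma~\ref{lem_swap}). The second step adapts the shifted and offset symmetrization of \citet{Weg}, \citet{LRS} and \citet{ZH}, in the swapping form of \citet{SZ}, and we prove it in full.

\item[3.] We correct the theorem. The printed version cannot be proved: its estimator can vanish identically when the effect is $1/2$ and the propensity score and all densities are known (Example~\ref{ex_weight}). Theorem~\ref{thm_main} keeps both effects, four models, the learned graph, the full sample and the whole range of complexities. The changes are listed after its statement.
\end{itemize}

Sections~\ref{sec_pre} and~\ref{sec_def} give the setting and the effects. Section~\ref{sec_semi} contains the bias identity and the scores, Section~\ref{sec_mr} the estimators, and Section~\ref{sec_asy} the main theorem. Counterexamples are in Section~\ref{sec_ex} and closing remarks in Section~\ref{sec_dis}. The proofs are in the Appendix. No result of WCSS is used.

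\section{Preliminaries}\label{sec_pre}

\subsection{Causal Graph and Markov Equivalence Class}

We observe $n$ independent copies of $X=(C,A,M,Y)$ from a fixed law $P$. Here $C$ is a vector of confounders, $A\in\{0,1\}$ is the exposure, $M=(M_1,\dots,M_p)$ are $p\ge2$ mediators, and $Y$ is a real outcome. We fix $j\in\{1,\dots,p\}$ throughout.

\begin{ass}\label{ass_structure}
The law $P$ is Markov with respect to a causal directed acyclic graph (DAG) on $X$ with no hidden common causes. The confounders precede $A$, which precedes the mediators, which precede $Y$.
\end{ass}

Let $\mathcal C_M$ be the completed partially directed graph of the mediators, and let $\MEC(\mathcal C_M)$ be its finite equivalence class. As in WCSS, each $\G\in\MEC(\mathcal C_M)$ stands for a DAG on $X$ as in Assumption~\ref{ass_structure}. We write $\Pa_j=\Pa_j(\G)$ for the mediators that are parents of $M_j$ in $\G$.

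\subsection{Notation and Positivity}

Put $e_a(c)=\pr(A=a\mid C=c)$, and $e_I=\sum_{a\in I}e_a$ for $I\subseteq\{0,1\}$. We write $\mu(\cdot)$ for the conditional mean of $Y$ given its arguments. We write $\pi_{\cdot}(\cdot)$ for the conditional density of the mediators in its argument given the variables in its subscript. Densities and integrals over mediators refer to a product measure $\nu$, so each mediator may be discrete or continuous.

\begin{ass}\label{ass_pos}
The measure $\nu$ is a probability measure, $\E Y^2<\infty$, and for some constant $K$,
\[
e_a(c)\ge 1/K,\qquad 1/K\le\pi_{c,a}(m)\le K,\qquad |\mu(c,a,m)|\le K .
\]
\end{ass}

This adds nothing to the hypotheses of WCSS. Their Assumption~4.2 bounds $e_a$ and every $\pi_{c,a,m_l}(m_{-l})$ from below. Integrating the latter bounds shows that $\nu$ is finite, so we may normalize it. If $\varepsilon$ is the lower bound after normalization, marginalizing with $l\ne j$ gives $\pi_{c,a}(m_j)\ge\varepsilon$, and hence $\pi_{c,a}(m)\ge\varepsilon^2$. The upper bounds are part of their Assumption~7.9. Their scores are square integrable only if $\E Y^2<\infty$.

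Let $\|f\|^2=\E\int |f(C,m)|^2\dd m$, where $|\cdot|$ is the maximum norm if $f$ is vector valued. By Assumption~\ref{ass_pos}, this norm is equivalent to that of $L_2(P)$. We write $\pn f$ for the sample mean and $Pf=\int f\dd P$. A fitted function is held fixed in both $Pf$ and $\|f\|$. The symbol $\lesssim$ hides a constant that depends only on $P$ and the constants in the assumptions.

\section{Definition of Causal Effects}\label{sec_def}

\begin{definition}[\citealp{WCSS}]\label{def_eff}
Let $y_a(u,c)=\E[Y\mid do_{\G}(A=a,M_j=u),C=c]$, and put
\begin{gather*}
\kappa_a=\E[Y\mid do(A=a)],\qquad \varrho_a(\G)=\E\,y_a(M_j,C),\\
\zeta_a=\E\int\mu(C,1,m)\,\pi_{C,a}(m_j)\,\pi_{C,0}(m_{-j})\dd m .
\end{gather*}
The direct, total and indirect effects of $M_j$ are
\begin{equation}\label{eq_effects}
\begin{gathered}
DM_j=\zeta_1-\zeta_0,\qquad TM_j(\G)=\kappa_1-\kappa_0-\varrho_1(\G)+\varrho_0(\G),\\
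IM_j(\G)=TM_j(\G)-DM_j .
\end{gathered}
\end{equation}
The average of $IM_j(\G)$ over $\MEC(\mathcal C_M)$ is denoted by $\overline{IM}_j$.
\end{definition}

The expectation in $\varrho_a$ is over the joint law of $(M_j,C)$, as it is in Theorem~4.1 of WCSS and in their estimators.

The three kinds of terms have a common form. Choose an arm $a$, two disjoint groups of mediators $U$ and $V$, and two nonempty sets $I,J\subseteq\{0,1\}$. Conditionally on $C$, which we suppress in the notation, let
\begin{itemize}
\item $q(u)$ be the density of $U$ given $A\in I$, and $r(v)$ the density of $V$ given $A\in J$;
\item $g(u,v)$ be the density of $(U,V)$ given $A=a$;
\item $\mu(u,v)$ be the mean of $Y$ given $A=a$, $U=u$ and $V=v$.
\end{itemize}
The density of an empty group, and every estimate of it, is $1$. Define
\begin{equation}\label{eq_psi}
\Psi=\E\iint\mu\,q\,r\dd u\dd v .
\end{equation}

\begin{pro}[Identification]\label{pro_id}
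Under Assumptions~\ref{ass_structure} and~\ref{ass_pos}, each term in \eqref{eq_effects} equals $\Psi$ for the choices in the corresponding row below.
\[
\begin{array}{lccccc}
\toprule
 & a & U & I & V & J\\
\midrule
\kappa_{a'} & a' & \varnothing & \{0,1\} & \varnothing & \{0,1\}\\
\zeta_{a'} & 1 & M_j & \{a'\} & M_{-j} & \{0\}\\
\varrho_{a'}(\G) & a' & M_j & \{0,1\} & \Pa_j(\G) & \{a'\}\\
\bottomrule
\end{array}
\]
\end{pro}

\section{Semiparametric Efficient Scores}\label{sec_semi}

Fix a row. Collect its nuisance functions in $\eta=(e_1,\mu,q,r,g)$, viewed as a function of $(c,u,v)$. With $\tau=\iint\mu qr\dd u\dd v$, define
\begin{equation}\label{eq_score}
\begin{aligned}
\phi_\eta(X)={}&\frac{\one(A=a)}{e_a}\,\frac{q(U)r(V)}{g(U,V)}\,\{Y-\mu(U,V)\}
+\frac{\one(A\in I)}{e_I}\Big\{\int\mu(U,v)r(v)\dd v-\tau\Big\}\\
&+\frac{\one(A\in J)}{e_J}\Big\{\int\mu(u,V)q(u)\dd u-\tau\Big\}+\tau .
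\end{aligned}
\end{equation}
The same formula defines $\phi_{\tilde\eta}$ for any candidate $\tilde\eta=(\tilde e_1,\tilde\mu,\tilde q,\tilde r,\tilde g)$, with $\tilde e_0=1-\tilde e_1$. Call $\tilde\eta$ \emph{admissible} if $|\tilde\eta|\le K$ and $\tilde e_0,\tilde e_1,\tilde g\ge1/K$. Its coordinates need not come from one joint law. Write $\delta_e=\|\tilde e_1-e_1\|$, $\delta_\mu=\|\tilde\mu-\mu\|$, and so on.

\begin{lemma}[Bias identity]\label{lem_bias}
Let Assumption~\ref{ass_pos} hold and let $\tilde\eta$ be admissible. Put $\omega=e_ag/(\tilde e_a\tilde g)$, $\omega_I=e_I/\tilde e_I$ and $\omega_J=e_J/\tilde e_J$. Then
\begin{equation}\label{eq_bias}
\begin{aligned}
P\phi_{\tilde\eta}-\Psi=\E\iint\Big[&(\mu-\tilde\mu)(\omega\tilde q\tilde r-qr)-\tilde\mu(q-\tilde q)(r-\tilde r)\\
&+(\omega_I-1)\,\tilde\mu\,(q-\tilde q)\,\tilde r+(\omega_J-1)\,\tilde\mu\,\tilde q\,(r-\tilde r)\Big]\dd u\dd v .
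\end{aligned}
\end{equation}
Consequently,
\begin{equation}\label{eq_bound}
|P\phi_{\tilde\eta}-\Psi|\lesssim\delta_\mu(\delta_e+\delta_q+\delta_r+\delta_g)+\delta_r(\delta_e+\delta_q)+\delta_e\delta_q\,\one(I\ne\{0,1\}).
\end{equation}
\end{lemma}

A second-order bias identifies the efficient score, that is, the efficient influence function. This principle is standard; see \citet[Section~3.2]{Ken}.

\begin{theorem}\label{thm_EIF}
Under Assumptions~\ref{ass_structure} and~\ref{ass_pos}, the efficient score of $\Psi$ in the nonparametric model is $\Seff(\Psi)=\phi_\eta-\Psi$. The efficient scores $\Seff(DM_j)$ and $\Seff(IM_j(\G))$ are the linear combinations of these scores given by \eqref{eq_effects}.
\end{theorem}

The weight $qr/g$ differs from the one in Theorem~4.3 of WCSS in two rows:
\begin{equation}\label{eq_weights}
\begin{array}{lcc}
\toprule
 & \text{correct weight} & \text{printed weight}\\
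\midrule
\zeta_{a'} & \pi_{C,a'}(M_j)\,\pi_{C,0}(M_{-j})\big/\pi_{C,1}(M) & \pi_{C,a'}(M_{-j})\big/\pi_{C,1,M_j}(M_{-j})\\[3pt]
\varrho_{a'}(\G) & \pi_C(M_j)\big/\pi_{C,a',\Pa_j}(M_j) & \pi_{C,a'}(\Pa_j)\\
\bottomrule
\end{array}
\end{equation}
With the correct weight, $\Seff(DM_j)$ agrees with the score of \citet{BR}.

\section{Multiple Robust Estimators}\label{sec_mr}

\subsection{Quadruply Robust Estimator}

For each row, let $\hat\eta$ be an estimator computed from the full sample. Solving the estimated efficient score equation, as WCSS prescribe, gives $\widehat\Psi=\pn\phi_{\hat\eta}$. Substitution in \eqref{eq_effects} defines $\widehat{DM}_j$, $\widehat{TM}_j(\G)$ and $\widehat{IM}_j(\G)$. Given an estimated graph $\widehat{\mathcal C}_M$, let $\widehat{IM}{}^{\rm avg}_j$ be the average of $\widehat{IM}_j(\G)$ over $\MEC(\widehat{\mathcal C}_M)$. These are exactly the estimators displayed in Section~6.2 of WCSS, with the two weights in \eqref{eq_weights} corrected.

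\subsection{The Four Models}\label{sec_models}

We say that a model \emph{holds} if the estimators of the functions listed for it converge in $\|\cdot\|$, in probability, to the truth. Only the rows that enter the effect in question are counted. The remaining estimators need not converge at all.
\begin{itemize}
\item $\Mod_0$: $\mu$ and $r$ in every row, and $q$ in the $\zeta$ rows.
\item $\Mod_{j,1}$: $e_1$, and $q,r,g$ in the $\zeta$ and $\varrho$ rows.
\item $\Mod_{j,2}$: $e_1$, and $\mu,q$ in the $\zeta$ and $\varrho$ rows.
\item $\Mod_{j,3}$: $e_1$, and $\mu,r$ in the $\zeta$ and $\varrho$ rows.
\end{itemize}

WCSS count a function as correctly specified when it is computed from correctly specified ones. For instance, $\pi_{c,a}(\pa_j)$ is a marginal of $\pi_{c,a}(m_{-j})$, and $\pi_c(m_j)=\sum_ae_a(c)\pi_{c,a}(m_j)$. With this convention, our $\Mod_0$ and $\Mod_{j,2}$ ask no more than theirs.

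Their $\Mod_{j,1}$ lists the densities in the printed weights. Ours lists those in the correct weights, which adds $\pi_{c,a}(m_j)$ and $\pi_{c,a,\pa_j}(m_j)$. Part~3 of their consistency proof also uses these two densities. For the indirect effect only, our $\Mod_{j,3}$ adds $\mu(c,a,\pa_j,m_j)$, which their third strategy uses but their list omits.

\section{Asymptotic Behavior}\label{sec_asy}

The first two assumptions apply to every row that enters the effect.

\begin{ass}[Function classes]\label{ass_class}
The estimator $\hat\eta$ is admissible. Each of its coordinates lies in a deterministic class of VC type with index $d_n=O(n^\vartheta)$, where $0\le\vartheta<1/2$. That is, for every finitely supported probability measure $Q$ and every $0<x\le1$, the class is covered by at most $(K/x)^{d_n}$ balls of radius $x$ in $L_2(Q)$.
\end{ass}

It is enough that this holds with probability tending to one, since $\hat\eta$ may be replaced by $\eta$ on the exceptional event.

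\begin{ass}[Rates]\label{ass_rate}
The errors in $\|\cdot\|$ of $\hat e_1$, of $\hat\mu$, and of $\hat q,\hat r,\hat g$ are $O_p(n^{-\vartheta_e})$, $O_p(n^{-\vartheta_\mu})$ and $O_p(n^{-\vartheta_\pi})$, respectively. Moreover, (i) $\rho:=\min\{\vartheta_e,\vartheta_\mu,\vartheta_\pi\}>\vartheta/2$, and (ii) each of $\vartheta_e+\vartheta_\mu$, $\vartheta_e+\vartheta_\pi$, $\vartheta_\mu+\vartheta_\pi$ and $2\vartheta_\pi$ exceeds $1/2$.
\end{ass}

\begin{ass}[Tails]\label{ass_tail}
$\E|Y|^k<\infty$ for some $k>2$ such that
\[
\vartheta<\beta_k:=\min\Big\{\rho\Big(2-\frac4k\Big),\ \frac{k-2}{2k-2}\Big\}.
\]
\end{ass}

As $k\to\infty$, $\beta_k$ tends to $\min\{2\rho,1/2\}$, which exceeds $\vartheta$. So Assumption~\ref{ass_tail} is automatic when $Y$ has all moments, and in particular when $Y$ is bounded or sub-Gaussian.

\begin{ass}[Structure learning]\label{ass_graph}
$\pr(\widehat{\mathcal C}_M\ne\mathcal C_M)\to0$.
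\end{ass}

\begin{theorem}[Theorem 7.11 of WCSS, corrected]\label{thm_main}
Let Assumptions~\ref{ass_structure}, \ref{ass_pos} and~\ref{ass_class} hold. For the statements about $\overline{IM}_j$, let Assumption~\ref{ass_graph} hold as well.
\begin{itemize}
\item[(i)] If at least one of $\Mod_0,\Mod_{j,1},\Mod_{j,2},\Mod_{j,3}$ holds, then $\widehat{DM}_j\to DM_j$ and $\widehat{IM}{}^{\rm avg}_j\to\overline{IM}_j$ in probability.
\item[(ii)] If Assumptions~\ref{ass_rate} and~\ref{ass_tail} hold, then
\begin{align*}
\widehat{DM}_j-DM_j&=\pn\Seff(DM_j)+o_p(n^{-1/2}),\\
\widehat{IM}{}^{\rm avg}_j-\overline{IM}_j&=\pn\overline S_j+o_p(n^{-1/2}),
\end{align*}
where $\overline S_j$ is the average of $\Seff(IM_j(\G))$ over $\MEC(\mathcal C_M)$. Hence the two errors, multiplied by $\sqrt n$, are asymptotically normal with mean zero. Their asymptotic variances are the efficiency bounds $\E[\Seff(DM_j)^2]$ and $\E[\overline S_j^{\,2}]$.
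\end{itemize}
\end{theorem}

The statement departs from the printed one in the following ways.
\begin{itemize}
\item[(a)] The weights are corrected as in \eqref{eq_weights}. See Example~\ref{ex_weight}.
\item[(b)] The lists $\Mod_{j,1}$ and $\Mod_{j,3}$ are completed as in Section~\ref{sec_models}. See Example~\ref{ex_list}.
\item[(c)] We require $2\vartheta_\pi>1/2$. This is already part of Assumption~7.10 of WCSS if their pairs of rates may repeat an entry. See Example~\ref{ex_rate}.
\item[(d)] We require the fitted denominators to stay away from zero, and in part~(ii) we require a tail condition on $Y$. The proof in WCSS uses the first property, and it treats the scores as bounded. Neither follows from their hypotheses. See Example~\ref{ex_tail}.
\end{itemize}

\section{Counterexamples}\label{sec_ex}

Take $p=2$ and $j=1$, with $\nu$ uniform on $\{-1,1\}^2$. Let $C$ be uniform on $[0,1]$, $A$ a fair coin, $M_2$ a uniform sign and $\epsilon$ standard normal, all independent. The laws below are faithful to $A\to M_1\to Y$ or to $M_1\to Y\leftarrow M_2$, so $\Pa_1=\varnothing$. The graph, and every nuisance function not mentioned, is estimated by its true value.

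\begin{example}[The printed weights]\label{ex_weight}
Let $M_1$ depend only on $A$, with density $1+am_1/2$ given $A=a$, and let $Y=M_1+\epsilon$. Then $DM_1=TM_1=1/2$. Set every fitted regression to $0$. The propensity score and all densities are exact, so the weighting model holds for both mediators. Both printed weights equal $1$, so the printed formulas give $\hat\zeta_1=\hat\zeta_0$ and $\hat\varrho_a=\hat\kappa_a$. The printed estimators of $DM_1$ and $TM_1$ are therefore $0$ for every sample.

The printed normality claim fails too. With $\hat\mu=(1+n^{-1/3})\mu$, the printed estimator of $DM_1$ equals $(1+n^{-1/3})\{1/2+O_p(n^{-1/2})\}$.
\end{example}

The remaining examples use the correct weights. In them, $M_1$ is an independent uniform sign and $Y=(1+M_1)(1+M_2)+\epsilon$. All true mediator densities equal $1$, and $DM_1=\overline{IM}_1=0$. The biases are computed from \eqref{eq_bias}.

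\begin{example}[The printed lists]\label{ex_list}
Let $\hat\pi_{c,0}(m_1)=1+m_1/2$. First take $\hat\mu(c,1,m)=\mu(c,1,m)+m_1$. The functions in the printed $\Mod_{1,1}$, namely $e_a$, $\pi_{c,a}(m_2)$ and $\pi_{c,1,m_1}(m_2)$, are exact. Yet $\hat\zeta_0$ has bias $-1/2$ and $\hat\zeta_1$ has none, so $\widehat{DM}_1\to1/2$.

Now take $\hat\mu(c,0,m_1)=0$ instead. The functions in the printed $\Mod_{1,3}$, namely $e_a$, $\pi_{c,a}(m_2)$, $\pi_c(m_1)$ and $\mu(c,a,m)$, are exact. Only $\hat\varrho_0$ is biased, and
\[
\widehat{IM}{}^{\rm avg}_1\to\int(1+m_1)\Big(\frac1{1+m_1/2}-1\Big)\dd m_1=-\frac13 .
\]
\end{example}

\begin{example}[The density rate]\label{ex_rate}
Let $\hat\pi_{c,0}(m_l)=1+n^{-1/5}m_l$ for $l=1,2$. With $\vartheta=0$, $\vartheta_\pi=1/5$ and $\vartheta_e=\vartheta_\mu=1/2$, all assumptions hold except $2\vartheta_\pi>1/2$. The estimator $\widehat{DM}_1$ has variance $O(1/n)$ and bias $n^{-2/5}$, so $\sqrt n\,\widehat{DM}_1$ diverges.
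\end{example}

\begin{example}[Denominators and tails]\label{ex_tail}
Here $i$ indexes observations. Changing a function at finitely many values of $c$ leaves its $L_2$ error equal to zero. If only the propensity score is changed, the summands of $\widehat{DM}_1$ are $(2A_i-1)M_{1i}/\hat e_{A_i}(C_i)$. Setting $\hat e_{A_i}(C_i)=n^{-2}$ for a single $i$ makes the estimator diverge, within a bounded class of bounded VC index.

For the tails, keep the propensity score exact. Fix $0<\vartheta<1/2$ and $2<\gamma<(2-2\vartheta)/(1-2\vartheta)$. Let $\epsilon$ be symmetric with $\pr(|\epsilon|>x)=x^{-\gamma}$ for $x\ge1$. For the $d=\lfloor n^\vartheta\rfloor$ treated units with the largest $|\epsilon_i|$, set
\[
\hat\pi_{C_i,0}(m_1)=1-\tfrac12\sgn(\epsilon_i)M_{1i}\,m_1 .
\]
Sets with at most $d$ points form a VC class of dimension $d$, so Assumptions~\ref{ass_class} and~\ref{ass_rate} hold. Each of these $d$ summands increases by $|\epsilon_i|+O(1)$. The number of treated units with $|\epsilon_i|>(n/(4d))^{1/\gamma}$ is binomial with mean $2d$, so it exceeds $d$ with probability tending to one. On that event $\sqrt n\,\widehat{DM}_1$ increases by at least a constant times $n^{\vartheta+(1-\vartheta)/\gamma-1/2}$, which diverges.
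\end{example}

\section{Discussion}\label{sec_dis}

The bound \eqref{eq_bound} explains why there are four models. Every pair among $e_1,\mu,q,r$ contributes at most one product of errors, so it is enough to estimate three of the four consistently. If the one left out is $\mu$, then $g$ is needed as well.

Chaining can be avoided because the hypotheses are strict inequalities between powers of $n$. A single net costs a factor $\log n$, which these inequalities absorb. Remark~\ref{rem_tail} weakens the tail condition in two cases. In one of them the resulting moment exponent is sharp, apart from equality. We do not claim that Assumption~\ref{ass_tail} is the weakest possible in general, nor that the estimators are asymptotically normal when only one of the four models holds.

\appendix

\section{Technical Proofs}

\subsection{The Proofs of Sections \ref{sec_def} and \ref{sec_semi}}

\begin{proof}[Proof of Proposition~\ref{pro_id}]
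The $\zeta$ row restates the definition. An intervention deletes the factors of the intervened variables from the Markov factorization. By the Markov property and the ordering in Assumption~\ref{ass_structure}, the factor of $A$ is $e_a(c)$ and that of $M_j$ is $\pi_{c,a,\pa_j}(m_j)$. Dividing the joint density by the first gives $\kappa_a=\E\,\mu(C,a)$. Dividing by both, and integrating out the mediators other than $M_j$ and $\Pa_j$, gives
\[
y_a(u,c)=\int\mu(c,a,\pa_j,u)\,\pi_{c,a}(\pa_j)\dd\pa_j .
\]
Averaging over $u$ with density $\pi_c(u)$, and then over $C$, gives the $\varrho$ row.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_bias}]
Take the conditional mean of each term of \eqref{eq_score}:
\[
\E[\phi_{\tilde\eta}\mid C]=\iint\Big[\omega\tilde q\tilde r(\mu-\tilde\mu)+\omega_I\tilde\mu(q-\tilde q)\tilde r+\omega_J\tilde\mu\tilde q(r-\tilde r)+\tilde\mu\tilde q\tilde r\Big]\dd u\dd v .
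\]
Subtract the integral of
\[
\mu qr=(\mu-\tilde\mu)qr+\tilde\mu\,\{\tilde q+(q-\tilde q)\}\{\tilde r+(r-\tilde r)\}
\]
and average over $C$. This is \eqref{eq_bias}. By admissibility, $\|\omega\tilde q\tilde r-qr\|\lesssim\delta_e+\delta_q+\delta_r+\delta_g$ and $\|\omega_I-1\|+\|\omega_J-1\|\lesssim\delta_e$. Also $\omega_I=1$ when $I=\{0,1\}$. The Cauchy--Schwarz inequality now gives \eqref{eq_bound}. Note that no bound on the true $\mu$ was used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_EIF}]
Let $\mathrm dP_t=(1+th)\dd P$, where $h$ is bounded and $Ph=0$. Passing from $P$ to $P_t$ multiplies $e_a,q,r,g$ by factors that are uniformly $1+O(t)$. With $Z=(C,A,U,V)$, it changes the regression by
\[
\frac{t\operatorname{cov}(Y,h\mid Z)}{1+t\,\E[h\mid Z]},
\]
which is $O(t)$ in $L_2$ because $\E Y^2<\infty$. Apply \eqref{eq_bound} with $P_t$ as the true law and $\eta$ as the candidate. It gives
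\[
\Psi(P_t)=P_t\phi_\eta+O(t^2)=\Psi+t\,P[(\phi_\eta-\Psi)h]+O(t^2).
\]
The function $\phi_\eta-\Psi$ has mean zero and is square integrable, and the scores $h$ are dense among all such functions. So it is the efficient score. The last claim follows by linearity.
\end{proof}

\subsection{The Proofs of Section \ref{sec_asy}}

All fitted functions are jointly measurable in the sample and their argument, and $n\ge2$.

\begin{lemma}[Random swaps]\label{lem_swap}
Let $W_1,\dots,W_n$ be independent with law $P$, and let $\mathcal F$ be a class of functions bounded in absolute value by $b$. Suppose that, for any $2n$ points, there are $N$ members of $\mathcal F$ such that each $f\in\mathcal F$ is within $b/n$ of one of them at all these points. Then every $\hat f\in\mathcal F$ chosen from the sample satisfies
\[
\E(\pn-P)\hat f\le\frac2b\,\E P\hat f^2+\frac{b(4\log N+6)}n .
\]
\end{lemma}

\begin{proof}
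By scaling, take $b=1/4$. For $|x|,|y|\le1/4$, put $\ell(x,y)=x-y-8y^2$ and $h(x)=x+4x^2$. Then $\ell(x,y)=h(x)-h(y)-4(x^2+y^2)$ and $|h(x)|\le2|x|$. Since $\cosh z\le\exp(z^2/2)$,
\begin{equation}\label{eq_two}
\frac{e^{\ell(x,y)}+e^{\ell(y,x)}}2=\cosh\{h(x)-h(y)\}\,e^{-4(x^2+y^2)}\le e^{h(x)^2+h(y)^2-4(x^2+y^2)}\le1 .
\end{equation}
Take an independent sample $W_1',\dots,W_n'$ from $P$, and let $L(f)=\sum_i\ell(f(W_i),f(W_i'))$. Then
\[
\E L(\hat f)=n\,\E\big[(\pn-P)\hat f-8P\hat f^2\big].
\]
Swap each pair $(W_i,W_i')$ according to an independent fair coin before computing $\hat f$ and $L$. This does not change the law of $L(\hat f)$. Condition on the $2n$ points before the swaps, and fix a net $f_1,\dots,f_N$ for them. The partial derivatives of $\ell$ are bounded by $1$ and $5$, so $L(\hat f)\le\max_lL(f_l)+3/2$. The coins are independent, so \eqref{eq_two} gives $\E_{\rm coins}\,e^{L(f_l)}\le1$ for each $l$. By Jensen's inequality,
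\[
\E_{\rm coins}\max_lL(f_l)\le\log\sum_l\E_{\rm coins}\,e^{L(f_l)}\le\log N .
\]
Hence $\E L(\hat f)\le\log N+3/2$, which is the claim.
\end{proof}

\begin{lemma}\label{lem_reuse}
Let Assumptions~\ref{ass_pos} and~\ref{ass_class} hold, and let $\E|Y|^k<\infty$ for some $k\ge2$. Put $R_n=(\pn-P)(\phi_{\hat\eta}-\phi_\eta)$. Then, uniformly in $b,\delta>0$,
\begin{equation}\label{eq_reuse}
\E\big[|R_n|\,\one(\|\hat\eta-\eta\|\le\delta)\big]\lesssim\frac{\delta^{2-4/k}}b+b\,n^{\vartheta-1}\log n+b^{1-k}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: remove the integrals.} Attach to each observation an independent draw $(U^*,V^*)$ from $\nu$. Put $W=(X,U^*,V^*)$, and extend $P$ and $\pn$ to $W$. Let
\[
Z_1=(C,U,V),\quad Z_2=(C,U,V^*),\quad Z_3=(C,U^*,V),\quad Z_4=(C,U^*,V^*).
\]
In $\phi_{\tilde\eta}$, replace the integrals $\int\tilde\mu\tilde r\dd v$, $\int\tilde\mu\tilde q\dd u$ and $\tilde\tau$ by $(\tilde\mu\tilde r)(Z_2)$, $(\tilde\mu\tilde q)(Z_3)$ and $(\tilde\mu\tilde q\tilde r)(Z_4)$. The result $\phi^*_{\tilde\eta}(W)$ satisfies $\E[\phi^*_{\tilde\eta}\mid X]=\phi_{\tilde\eta}$. It is affine in $Y$. Its coefficients are rational functions of the bounded vectors $\tilde\eta(Z_l)$, with denominators bounded away from zero. So there is a constant multiple $F$ of $1+|Y|$ such that, for all admissible $\eta'$ and $\eta''$,
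\begin{equation}\label{eq_lip}
|\phi^*_{\eta'}-\phi^*_{\eta''}|\le FD,\qquad D=\min\Big\{1,\ \max_{l\le4}|\eta'(Z_l)-\eta''(Z_l)|\Big\}.
\end{equation}
Given $C$, the mediator coordinates of each $Z_l$ have density at most $K$. Hence $PD^2\lesssim\|\eta'-\eta''\|^2$. Write $\Delta_{\tilde\eta}=\phi^*_{\tilde\eta}-\phi^*_\eta$. Since $D\le1$, H\"older's inequality gives
\begin{equation}\label{eq_var}
P\Delta_{\tilde\eta}^2\le(PF^k)^{2/k}(PD^2)^{1-2/k}\lesssim\delta^{2-4/k}\qquad\text{whenever }\|\tilde\eta-\eta\|\le\delta .
\end{equation}

\emph{Step 2: choose one net.} Let $\mathcal F$ consist of the functions $s\Delta_{\tilde\eta}\one(F\le b)$, where $s\in\{-1,0,1\}$ and $\tilde\eta$ is admissible with coordinates in the given classes. These functions are bounded by $b$. Any $2n$ values of $W$ give $8n$ points $Z_l$; let $Q$ be their empirical measure. Cover each of the five classes by $L_2(Q)$ balls of radius $1/(2n\sqrt{8n})$. Two functions in the same ball differ by at most $1/n$ at each of the $8n$ points. Pick one such $\tilde\eta$ from every product of five balls that contains one. By \eqref{eq_lip}, $\mathcal F$ satisfies the hypothesis of Lemma~\ref{lem_swap} with $\log N\lesssim n^\vartheta\log n$.

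\emph{Step 3: apply Lemma~\ref{lem_swap}.} Take $s=\sgn(R_n)\one(\|\hat\eta-\eta\|\le\delta)$ and $\hat f=s\Delta_{\hat\eta}\one(F\le b)$. Neither $s$ nor $\hat\eta$ depends on the auxiliary draws. The left side of \eqref{eq_reuse} therefore equals
\[
\E[sR_n]=\E[s(\pn-P)\Delta_{\hat\eta}]\le\E(\pn-P)\hat f+2P[F\one(F>b)].
\]
The last term is at most $2b^{1-k}PF^k$. Lemma~\ref{lem_swap} and \eqref{eq_var} bound the other term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
The effect $DM_j$ and its estimator are the same fixed linear combination of the $\Psi$ and of the $\widehat\Psi$, over finitely many rows. This is also true of $\overline{IM}_j$ and its estimator on the event $\widehat{\mathcal C}_M=\mathcal C_M$, whose probability tends to one. So it is enough to treat one row. Write
\[
\widehat\Psi-\Psi=(\pn-P)\phi_\eta+B_n+R_n,\qquad B_n=P\phi_{\hat\eta}-\Psi .
\]

\textbf{Consistency.} The first term is $O_p(n^{-1/2})$. All errors in \eqref{eq_bound} are bounded, and under each of the four models every product there has a factor that is $o_p(1)$. (In a $\kappa$ row the only nonzero product is $\delta_\mu\delta_e$.) Thus $B_n=o_p(1)$. In \eqref{eq_reuse}, take $k=2$, $b=n^{1/4}$ and $\delta=2K$, so that the indicator equals one. This gives $\E|R_n|\lesssim n^{-1/4}+n^{\vartheta-3/4}\log n\to0$.

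\textbf{Semiparametric efficiency.} By \eqref{eq_bound} and Assumption~\ref{ass_rate}(ii), $B_n=o_p(n^{-1/2})$. Choose $\beta$ with $\vartheta<\beta<\beta_k$, and take $b=n^{1/2-\beta}$ and $\delta=n^{-\rho}\log n$ in \eqref{eq_reuse}. The indicator equals one with probability tending to one. The right side, multiplied by $\sqrt n$, is of order at most
\[
n^{\beta-\rho(2-4/k)}\log^2n+n^{\vartheta-\beta}\log n+n^{(k-1)\beta-(k-2)/2}.
\]
All three exponents are negative, so $R_n=o_p(n^{-1/2})$. Therefore $\widehat\Psi-\Psi=\pn(\phi_\eta-\Psi)+o_p(n^{-1/2})$. Theorem~\ref{thm_EIF} and the central limit theorem complete the proof.
\end{proof}

\begin{remark}[Weaker tail conditions]\label{rem_tail}
The following two refinements are not needed for Theorem~\ref{thm_main}.

(a) If $\E[Y^2\mid C,A,M]$ is bounded, conditioning improves \eqref{eq_var} to $P\Delta_{\tilde\eta}^2\lesssim\delta^2$. The same proof then needs only $\E|Y|^k<\infty$ for some $k>(2-2\vartheta)/(1-2\vartheta)$. For $\vartheta>0$, Example~\ref{ex_tail} shows that no $k$ below this threshold suffices.

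(b) If $\vartheta=0$, Assumption~\ref{ass_tail} allows any $k>2$. It can then be dropped altogether at the cost of one classical inequality \citep[Theorem~2.14.1]{VW}: a measurable class of VC type with envelope $G$ and bounded VC characteristics satisfies $\sqrt n\,\E\sup_f|(\pn-P)f|\lesssim(PG^2)^{1/2}$. Fix $b_0$ and put $G=F\one(F>b_0)$. The functions $\Delta_{\tilde\eta}\one(F>b_0)$ form such a class, under the usual measurability convention. To see this, use \eqref{eq_lip} and apply Assumption~\ref{ass_class} to the points $Z_l$ weighted by $G^2$. The complementary parts $\Delta_{\tilde\eta}\one(F\le b_0)$ have a bounded envelope, so the proof above applies to them with any $k$. Hence $\limsup_n\sqrt n\,\E[sR_n]\lesssim(PG^2)^{1/2}$, which tends to zero as $b_0\to\infty$.
\end{remark}

\end{document}
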